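\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Note on Recognizing Small Percolating Sets on Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small percolating set in the hypercube $Q_d$ has only polynomially many vertices, yet the usual way to test it is to run the $r$-neighbor bootstrap process on all $2^d$ vertices. We prove, with no complexity assumption, that this is essentially optimal for every $r\ge3$: no deterministic algorithm decides in time $O(2^{(1-\varepsilon)d})$ whether a set within a suitable constant factor of the minimum size percolates. For $r\ge4$ the factor can be taken to be $1+o(1)$. For every $r\ge 3$ the problem is EXPTIME-complete on sets of asymptotically minimum size.
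\end{abstract}

\section{Introduction}

Chalupa, Leath and Reich \cite{CLR} proposed bootstrap percolation in 1979 as a model of disordered magnets. Some vertices of a graph $G$ are infected at the outset, and a healthy vertex catches the infection once $r$ of its neighbors have it. The initial set \emph{percolates} if no vertex stays healthy, and $m(G,r)$ denotes the least size of a percolating set.

For the hypercube $Q_d=\{0,1\}^d$ and fixed $r$, this size is polynomial in $d$. Its asymptotics, conjectured by Balogh and Bollob\'as, were settled by the following bound.

\begin{theorem}[Morrison--Noel \cite{MN}]\label{thm:MN}
For $d\ge r\ge1$,
\[
m(Q_d,r)\ge 2^{r-1}+\sum_{j=1}^{r-1}\binom{d-j-1}{r-j}\frac{j2^{j-1}}{r}.
\]
In particular, $m(Q_d,r)\ge d^{r-1}/r!-O(d^{r-2})$ for fixed $r\ge3$.
\end{theorem}

A construction with the same leading term is due to Balogh, Bollob\'as and Morris \cite{BBM}. We will need a standard explicit version of it. Let $r\ge3$ and $d\ge2r$, and view vertices as subsets of $\mathbb Z_d$. Let $S(d,r)$ consist of all $(r-2)$-sets, all $r$-sets with sum zero, and all $(r-1)$-sets that lie in none of these $r$-sets. After one round every $(r-1)$-set is infected, and the other levels follow one by one. Each $(r-1)$-set $T$ lies in at most one zero-sum $r$-set. If it lies in none, then $2t=-\sum(T\setminus\{t\})$ for some $t\in T$, which happens for at most $2\binom d{r-2}$ sets $T$. Thus
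\begin{equation}\label{eq:explicit}
|S(d,r)|\le\frac1r\binom d{r-1}+3\binom d{r-2}.
\end{equation}

Recent progress on the lower order terms has come from computer search. B\'erczi and Wagner \cite{BW} used PatternBoost \cite{CEWW} to find percolating sets of size $122$ for $d=13$ and $r=4$, and their experiments led them to a better general upper bound. With the help of AlphaEvolve, Noel \cite{Noel} then determined $m(Q_d,4)$ for infinitely many $d$. The search in \cite{BW} scores a candidate using the number of vertices that it eventually infects. A candidate is a list of $O(d^{r-1})$ binary strings, but finding its score by simulation takes about $2^d$ operations. This suggests a question: \emph{can one tell whether a small set percolates much faster than by running the process?}

For $r=2$ one can. Two infected subcubes at distance at most two infect the smallest subcube containing both, while a union of subcubes at pairwise distance at least three does not grow \cite{BB}. Merging subcubes therefore finds the final infected set in polynomial time.

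For $r\ge3$ we know of no earlier hardness result. Hartarsky \cite{Har} showed that the process can last $2^{(1-o(1))d}$ rounds, against at most $\lfloor d^2/3\rfloor$ for $r=2$ \cite{Prz}. However, his initial sets are exponentially large, and a slow process may still have a predictable outcome. On general graphs, predicting bootstrap percolation is P-complete; see Goles, Montealegre-Barba and Todinca \cite{GMT} for the majority rule. P-complete problems typically become EXPTIME-complete when the instance is described by a circuit \cite{PY}. In our question there is no circuit and no freedom in the graph, and nearly all of the initial vertices are needed just to meet Theorem~\ref{thm:MN}.

In this note we show that the answer is no for every $r\ge3$. The lower bound is unconditional, holds for random access machines, and matches simulation up to a factor $2^{\varepsilon d}$ for every $\varepsilon>0$.

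\section{The main results}

Call $Y\subseteq Q_d$ \emph{$r$-closed} if every vertex outside $Y$ has fewer than $r$ neighbors in $Y$. The set $[A]_r$ of vertices eventually infected from $A$ is the smallest $r$-closed set containing $A$. A product of $r$-closed sets is $r$-closed, since a vertex outside the product can enter it by a change in at most one factor. In particular $[A\times\{0\}]_3=[A]_3\times\{0\}$, so we may \emph{pad} a set with zero coordinates. We write $e_i$ for the unit vectors and add vertices modulo two. In a product $V\times Q_c$, \emph{layer $y$} means $V\times\{y\}$.

We use a generous model of deterministic computation. A \emph{machine} is given by a polynomial $p$ and two functions computable in polynomial time. On input $w$ it has a state of $p(|w|)$ bits, which initially encodes $w$. Its memory stores $p(|w|)$ bits, initially zero, at every address of $p(|w|)$ bits. In one \emph{step}, the first function computes an address from the state. The second function then computes, from the state and the content at that address, a new state and a new content. Two bits of the state signal halting and acceptance. This model includes multitape Turing machines and the word RAM with any polynomial word length.

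\subsection{A tight lower bound}

An instance of our problem consists of $d$, in unary, and a list of the vertices of a set $A\subseteq Q_d$. A machine can find $[A]_r$ in $O(d2^d)$ steps by keeping a queue of newly infected vertices and a counter at every vertex.

\begin{theorem}\label{thm:main}
Fix $r\ge3$.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$ there is a constant $C$ such that no machine decides, in $O(2^{(1-\varepsilon)d})$ steps, whether $[A]_r=Q_d$ for all $d$ and all $A\subseteq Q_d$ with
\[
|A|\le m(Q_d,r)+C(d^{r-2}+d^2).
\]
\item There is a constant $C$ such that deciding whether $[A]_r=Q_d$ is EXPTIME-complete even for sets with $|A|\le m(Q_d,r)+Cd^{r-2}$.
\end{enumerate}
\end{theorem}

The size bound in (a) is $O(m(Q_d,3))$ for $r=3$, and $(1+O(1/d))\,m(Q_d,r)$ for $r\ge4$.

The theorem follows from three propositions. The first makes percolation depend on the fate of a single vertex. Its construction is adapted from \cite[Lemma 10]{Har}.

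\begin{proposition}\label{prop:lock}
Fix $r\ge3$, let $n\ge2r$ be even, and put $d=n+r+2$. From $B\subseteq Q_n$ one can compute in polynomial time a set $A\subseteq Q_d$ with
\[
|A|\le m(Q_d,r)+O(d^{r-2})+|B|
\]
such that $[A]_r=Q_d$ if $0\in[B]_3$, and $|Q_d\setminus[A]_r|\ge2^{d-r+2}$ otherwise.
\end{proposition}

\begin{proof}
In $W=Q_n\times Q_3$ put $y=(0,000)$ and
\[
J=\{(0,100),(0,011)\}\cup\{(e_{2i-1}+e_{2i},111):1\le i\le n/2\}.
\]
The points of $J$ have pairwise distance at least three, and merging subcubes shows that $[J\cup\{y\}]_2=W$. The only vertex of $Q_n\times\{000\}$ with a neighbor in $J$ is $y$. Regard $B$ as a subset of $Q_n\times\{000\}$, and define
\[
A_3=\bigl(S(n+3,3)\times\{11\}\bigr)\cup\bigl(J\times\{10,01\}\bigr)\cup\bigl(B\times\{00\}\bigr)\subseteq W\times Q_2 .
\]
Layer $11$ becomes fully infected in the $3$-neighbor process.

Suppose that $y\in[B]_3$. Then $(y,10)$ and $(y,01)$ each acquire three infected neighbors. Vertices in layers $10$ and $01$ need only two infected neighbors in their own layer, so both layers fill. Vertices in layer $00$ then need only one, so that layer fills too.

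Suppose instead that $y\notin[B]_3$, and let
\[
Y=(W\times\{11\})\cup(J\times\{10,01\})\cup([B]_3\times\{00\}).
\]
There is no edge between $[B]_3$ and $J$. So a vertex outside $Y$ in layer $10$ or $01$ has one neighbor in layer $11$ and at most one other neighbor in $Y$. A vertex $(z,00)\notin Y$ has exactly two neighbors in $Y$ if $z\in J$, and at most two otherwise. Hence $Y$ is $3$-closed. It contains $A_3$ and misses at least $2^{n+4}$ vertices.

For $4\le i\le r$ put $A_i=(S(n+i+1,i)\times\{0\})\cup(A_{i-1}\times\{1\})$. Layer $0$ fills in the $i$-neighbor process, so $[A_i]_i$ meets layer $1$ in exactly $[A_{i-1}]_{i-1}\times\{1\}$. Take $A=A_r$. The size bound follows from \eqref{eq:explicit} and Theorem~\ref{thm:MN}.
\end{proof}

The other two propositions use the alternating Turing machines of Chandra, Kozen and Stockmeyer \cite{CKS}. Ours have one circular tape, exactly as long as the input. Each state is accepting, rejecting, deterministic, existential or universal. In a deterministic state, the scanned letter determines a letter to write, a head move of at most one cell, and a new state. An existential or universal state has two successor states and leaves the tape and head alone. The \emph{accepting configurations} form the smallest set that contains all configurations with an accepting state, all deterministic or existential configurations with a successor in the set, and all universal configurations with both successors in the set.

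\begin{proposition}\label{prop:simulate}
Fix an alternating Turing machine with tape alphabet $\Sigma$, and let $\ell$ be such that $Q_\ell$ has $|\Sigma|$ vertices at pairwise distance at least three. There is a constant $c$ with the following property. From $x\in\Sigma^k$ one can compute in polynomial time a set $B\subseteq Q_{(\ell+9)k+c}$ of size $O(k^2)$ such that $0\in[B]_3$ if and only if $x$ is accepted.
\end{proposition}

\begin{proposition}\label{prop:ram}
Let $\alpha\ge2$ be an integer, and let $L$ be a language that some machine decides in $O(2^N)$ steps, where $N=|w|^\alpha$. There is a constant $\gamma$ such that for every integer $b\ge1$ some alternating Turing machine with at most $\gamma2^b$ tape letters has the following property. From each sufficiently long $w$ one can compute in polynomial time an input of length $N/b+O(\log N)$ that is accepted if and only if $w\in L$.
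\end{proposition}

We prove Proposition~\ref{prop:simulate} in Section~\ref{sec:codes} and Proposition~\ref{prop:ram} in Section~\ref{sec:ram}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be as in Proposition~\ref{prop:ram}, and let $0<\varepsilon<1$. A greedy choice gives at least $2^\ell/(1+\ell+\binom\ell2)$ vertices of $Q_\ell$ at pairwise distance at least three. So an alphabet of size $\gamma2^b$ permits $\ell=b+O(\log b)$. Fix $b$ with $\ell+9<(1+\varepsilon)b$. Propositions~\ref{prop:ram} and~\ref{prop:simulate} turn each long word $w$, in polynomial time, into a set $B\subseteq Q_n$ with
\begin{equation}\label{eq:reduction}
n\le(1+\varepsilon)N,\qquad |B|=O(N^2),\qquad 0\in[B]_3\iff w\in L .
\end{equation}

For (b), membership in EXPTIME follows by simulation. Every language in EXPTIME satisfies the hypothesis of Proposition~\ref{prop:ram} for some $\alpha$. Pad the set in \eqref{eq:reduction} to dimension $n=2N^3$, so that $|B|\le n$ for long $w$, and apply Proposition~\ref{prop:lock}. The finitely many short words are mapped to fixed instances.

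For (a), take $N=|w|^2$ and choose $L$ by the usual diagonal argument (compare \cite{CR}). Let $\mathcal U$ be a word RAM with $O(N)$-bit words that reads a self-delimiting prefix of $w$ as the description of a machine $\mathcal M$ and simulates $\mathcal M$ on $w$. It accepts if it sees $\mathcal M$ reject within $2^N$ of its own steps, and rejects otherwise. By keeping the used memory of $\mathcal M$ in a binary tree indexed by address, $\mathcal U$ simulates one step of $\mathcal M$ in polynomially many steps, the polynomial depending on $\mathcal M$. A machine that runs in $O(2^{(1-\varepsilon^2)N})$ steps therefore disagrees with $\mathcal U$ on every long word that starts with its description. Let $L$ be the language accepted by $\mathcal U$.

Pad the set in \eqref{eq:reduction} to an even dimension $n=(1+\varepsilon)N+O(1)$ and apply Proposition~\ref{prop:lock}. The resulting set obeys the size bound in (a), with $C$ depending only on $r$ and $\varepsilon$. A machine as in (a) would thus decide $L$ in $O(2^{(1-\varepsilon)(1+\varepsilon)N})$ steps, a contradiction.
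\end{proof}

\subsection{New constructions using products of codes}\label{sec:codes}

We will represent tape contents by the points of a code of minimum distance three. This requires a way to infect exponentially many isolated points from $O(k^2)$ initial vertices, without infecting the points between them. We do so by growing three connected sets, any two of which meet exactly in the code.

Throughout this subsection the alternating Turing machine and $\ell$ are fixed, and implied constants may depend on them. Let $V=Q_{(\ell+9)k}$. Split its coordinates into $k$ \emph{cells}, each with $\ell$ \emph{code}, six \emph{lifting} and three \emph{spare} coordinates. A \emph{group} is a set of one or two cells. A \emph{domain} is a product $D=\prod_iF_i\subseteq V$ over some partition of the cells into groups. Here $F_i$ is a nonempty $2$-closed subset of the cube on the coordinates of group $i$, and all spare coordinates vanish on $F_i$. Every domain is $2$-closed.

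\begin{lemma}\label{lem:three}
For every domain $D$ there are sets $B^1,B^2,B^3\subseteq V$ of size $O(k^2)$, computable in polynomial time from the factors of $D$, such that any two of the sets $X^j=[B^j]_3$ intersect in exactly $D$.
\end{lemma}

\begin{proof}
In the cube of group $i$, let $Z_i$ be the subcube on which all spare coordinates vanish. Let $f_{i1},f_{i2},f_{i3}$ be the unit vectors of the spare coordinates of its first cell. Put
\[
X_{ij}=F_i\cup(Z_i+f_{ij}),\qquad X^j=\prod_iX_{ij}.
\]
Any two of the sets $X^j$ intersect in $D$. A vertex of $Z_i\setminus F_i$ has at most one neighbor in $F_i$ and one in $Z_i+f_{ij}$. A vertex outside the subcube $Z_i\cup(Z_i+f_{ij})$ has at most one neighbor in that subcube. So $X_{ij}$ is $3$-closed, and hence so is $X^j$.

Each $X_{ij}$ is connected. Choose a root in it, and let $B^j$ consist of the points of $X^j$ that differ from the roots in at most two factors. Then $|B^j|=O(k^2)$. Every other point of $X^j$ has three neighbors obtained by moving one factor a step toward its root inside $X_{ij}$. Induction on the sum of the distances to the roots gives $[B^j]_3=X^j$.
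\end{proof}

Call a graph \emph{embeddable} if it is isomorphic to the subgraph induced by a $3$-closed subset of some hypercube.

\begin{lemma}\label{lem:embed}
Every finite graph has an embeddable subdivision in which every edge is subdivided. Attaching a leaf to an embeddable graph gives an embeddable graph.
\end{lemma}

\begin{proof}
Place the vertices at pairwise distance at least three in a hypercube, and add the edges one at a time. Let $Z$ be the current $3$-closed set, $uv$ the next edge, and $\Pi$ a shortest path from $u$ to $v$ in the current hypercube. Using three new coordinates, put
\[
Z'=(Z\times\{000\})\cup(\{u,v\}\times\{100,110\})\cup(\Pi\times\{111\}).
\]
This adds to the induced graph exactly one path from $u$ to $v$.

Any vertex of a hypercube has at most two neighbors on a shortest path, since three vertices of such a path cannot be pairwise at distance two. Consider $(z,y)\notin Z'$. If $y$ is off the shortest path $000,100,110,111$, or if $y=111$, this observation shows that $(z,y)$ has at most two neighbors in $Z'$. If $y=000$, all its neighbors in $Z'$ lie in $Z\times\{000\}$. If $y\in\{100,110\}$, it has at most one such neighbor in its own layer and at most one elsewhere. So $Z'$ is $3$-closed.

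To attach a leaf at $u\in Z$, use the $3$-closed set $(Z\times\{0\})\cup\{(u,1)\}$.
\end{proof}

A \emph{network} is a finite graph $H$ in which each node $u$ carries a domain $D_u$ and a threshold $\theta_u\in\{0,1,2\}$. We require that, for every edge, one of its two domains is an independent subset of $V$ and is contained in the other. The \emph{sites} of the network are the pairs $(z,u)$ with $z\in D_u$, adjacent as in the Cartesian product of $V$ and $H$. All sites start healthy, and $(z,u)$ becomes infected once it has at least $\theta_u$ infected neighbors.

\begin{lemma}\label{lem:network}
Fix a graph $H$. Its nodes can be identified with vertices of some $Q_c$ so that the following holds for all $k$. For every network on $H$ one can compute in polynomial time a set $B\subseteq V\times Q_c$ of size $O(k^2)$ such that a site lies in $[B]_3$ if and only if it is eventually infected in the network.
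\end{lemma}

\begin{proof}
Subdivide $H$ as in Lemma~\ref{lem:embed}. Give the new nodes on each edge threshold one and the smaller of the two domains of that edge. Because this domain is independent, the effect is to replace edges between sites by paths whose inner sites have threshold one and no other neighbors. This does not change which of the original sites become infected. After the subdivision,
\begin{equation}\label{eq:one}
\text{every node $u$ has at most one neighbor $v$ with $D_v\not\subseteq D_u$.}
\end{equation}
Let $I$ be the set of eventually infected sites of the subdivided network.

Attach $3-\theta_u$ leaves to each node $u$ and call them its \emph{suppliers}. Then attach three leaves $s_1,s_2,s_3$ to each supplier $s$. By Lemma~\ref{lem:embed}, we may identify the resulting graph $H^+$ with a $3$-closed subset of some $Q_c$. There are only finitely many choices of thresholds, and attaching leaves does not move existing nodes. So, after padding, $c$ and the positions of the nodes of $H$ depend only on $H$.

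For each supplier $s$ of a node $u$, apply Lemma~\ref{lem:three} to $D_u$ and put $B^j\times\{s_j\}$ into $B$ for $j=1,2,3$. Let $Y$ be the union of $I$, all the sets $X^j\times\{s_j\}$, and all the sets $D_u\times\{s\}$. We claim that $[B]_3=Y$.

The sets $X^j\times\{s_j\}$ become infected, and they infect $D_u\times\{s\}$. Each site $(z,u)$ then has $3-\theta_u$ infected neighbors in supplier layers, so $I$ becomes infected. It remains to show that every $(z,y)\notin Y$ has at most two neighbors in $Y$.
\begin{itemize}
\item If $y\notin H^+$, these neighbors have the form $(z,y')$ with $y'\in H^+$, and $H^+$ is $3$-closed.
\item If $y=s_j$, then $z\notin X^j\supseteq D_u$. There are at most two neighbors in layer $s_j$ and none in layer $s$.
\item If $y=s$ supplies $u$, then $z\notin D_u$. There is at most one neighbor in layer $s$, at most one in layers $s_1,s_2,s_3$ together, and none in layer $u$.
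\item If $y=u$ is a node of the network and $z\notin D_u$, there is at most one neighbor in layer $u$ and none in the supplier layers. By \eqref{eq:one} there is at most one elsewhere.
\item If $y=u$ and $z\in D_u$, there are $3-\theta_u$ neighbors in supplier layers and fewer than $\theta_u$ in $I$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simulate}]
We describe acceptance by a fixed number of inference rules, and then turn the rules into a network.

\emph{The rules.} Index the cells by $\mathbb Z_k$, and write a configuration as $(q,x)$, where $q$ is the state and $x\in\Sigma^k$ is the tape with the head at position $0$. A \emph{block map} is a partial map $\varphi=\prod_i\varphi_i$ on $\Sigma^k$, taken over a partition of the cells into groups. Here $\varphi_i$ is an injection from a nonempty set of words on group $i$ to words on that group. We use predicates on $\Sigma^k$, some of which hold everywhere as axioms, and rules of the two forms
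\begin{equation}\label{eq:rules}
P(x)\wedge P'(x)\Rightarrow P''(x),\qquad\qquad P(x)\Rightarrow P'(\varphi(x)),
\end{equation}
where $\varphi$ is a block map and the second rule applies wherever $\varphi$ is defined.

Take a predicate $P_q$ for each state $q$, and make it an axiom if $q$ is accepting. A universal state gives one rule of the first form. An existential state gives two rules of the second form, with $\varphi$ the identity. Now consider a deterministic transition from $q$ to $q'$ that reads $a$, writes $a'$ and moves the head by $\delta$. The old tape is recovered from the new one by applying the reflections $i\mapsto-i$ and $i\mapsto\delta-i$ of $\mathbb Z_k$, and then changing the letter at position $0$ from $a'$ to $a$. A reflection is a product of disjoint transpositions, so these are three block maps. They give three rules leading from $P_{q'}$ to $P_q$ through two new predicates. With these rules, $P_q(x)$ is derivable exactly when $(q,x)$ is accepting.

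\emph{Moving codewords.} Assign to the letters of $\Sigma$ vertices of $Q_\ell$ at pairwise distance at least three. For a word $x$, let $\hat x$ be its letter-by-letter encoding, with all lifting and spare coordinates zero. Then $K=\{\hat x:x\in\Sigma^k\}$ is an independent domain.

Let $\varphi$ be a block map. In the cube of group $i$, place a token at $\hat a$ for each word $a$ on which $\varphi_i$ is defined. We move this token to $\widehat{\varphi_i(a)}$, changing one coordinate of one token at a time. First treat the tokens in turn, each in three stages: switch on three lifting coordinates, change the code coordinates to their target values, and switch on three further lifting coordinates. The same six lifting coordinates, in the same order, are used for all tokens. When all tokens have been treated, switch their lifting coordinates off.

The tokens stay at pairwise distance at least three. Indeed, the token being treated is separated from the untreated ones by the code coordinates during its first stage, and by the first three lifting coordinates afterwards. It is separated from the treated ones by the last three lifting coordinates during its first two stages, and by the code coordinates during the third. In the final phase the code coordinates separate all tokens, as $\varphi_i$ is injective.

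By adding idle steps, we may assume that this procedure takes $\tau$ steps in every group, where $\tau$ does not depend on $k$. Let $\omega_{i,a}(t)$ be the position of the token of $a$ after $t$ steps, and put
\[
K_t=\prod_i\bigcup_a\{\omega_{i,a}(t)\},\qquad E_t=\prod_i\bigcup_a\{\omega_{i,a}(t-1),\omega_{i,a}(t)\}.
\]
Each factor consists of points and at most one edge, at pairwise distance at least three. So these sets are domains, and $K_t$ is independent. Each component of $E_t$ is a subcube containing exactly one point of $K_{t-1}$ and one of $K_t$.

The \emph{pipe} of $\varphi$ is a path of nodes with threshold one and domains $K_0,E_1,K_1,\dots,E_\tau,K_\tau$. Its sites form one connected component for each word $x$ on which $\varphi$ is defined. We call this component the \emph{strand} of $x$. It meets the first node only at $\hat x$, and the last node only at $\widehat{\varphi(x)}$.

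\emph{The network.} All nodes outside pipes have domain $K$. There is a node for each predicate, with threshold zero for an axiom and one otherwise. To stop infection from running backwards through a rule we use the standard one-way gadget. A \emph{valve} at $P$ consists of two nodes of threshold one adjacent to $P$, and an \emph{outlet} of threshold two adjacent to both of them. Each outlet will have exactly one more neighbor.

For a rule of the first form in \eqref{eq:rules}, add new valves at $P$ and $P'$, and a \emph{junction} of threshold two adjacent to both outlets and to $P''$. For a rule of the second form, add a new valve at $P$, and join its outlet to $P'$ through a new pipe of $\varphi$. This is a network whose graph does not depend on $k$.

By induction on derivations, $(\hat x,P)$ becomes infected whenever $P(x)$ is derivable. For the converse, let $I$ consist of the following sites:
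\begin{itemize}
\item the sites at $\hat x$ of the node $P$ and of all valves at $P$, whenever $P(x)$ is derivable;
\item the site at $\hat x$ of a junction, whenever the conclusion $P''(x)$ of its rule is derivable;
\item the strand of $x$ in a pipe, whenever the conclusion $P'(\varphi(x))$ of its rule is derivable.
\end{itemize}
All sites of threshold zero lie in $I$. A site of threshold one outside $I$ has no neighbor in $I$. For a site in a strand, this holds because an underivable conclusion has an underivable premise. For the same reason, a junction site outside $I$ has at most one neighbor in $I$. An outlet site outside $I$ also has at most one, namely its neighbor beyond the valve. So the infection never leaves $I$.

Thus, if $q_0$ is the initial state, $x$ is accepted exactly when $(\hat x,P_{q_0})$ becomes infected. Apply Lemma~\ref{lem:network} and translate this vertex to the origin.
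\end{proof}

\section{Implementation of a random access machine on the hypercube}\label{sec:ram}

Chandra, Kozen and Stockmeyer \cite{CKS} proved that a deterministic Turing machine running in time $T$, where $T$ is at least the input length, can be simulated in alternating space $O(\log T)$. This suffices for Theorem~\ref{thm:main}(b). For the exponent in (a) we need the space to be $(1+o(1))\log_2T$ bits, and we must allow random access.

We follow the simulation of random access machines by cyclic circuits due to Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. Both the reduction to memory that is read only once and the online routing by successive address bits appear in \cite{Heath}. We need a version in which all wiring follows edges of a hypercube and is invariant under translations, so we give a full proof. Throughout this section, $L$ and $N$ are as in Proposition~\ref{prop:ram}, and ``polynomial'' means polynomial in $|w|$.

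A \emph{walker} on $Q_n$ has a state of polynomial length and a set $\Lambda$ of polynomially many labels. It moves among the \emph{places} $(x,\lambda)\in Q_n\times\Lambda$, starting at some $(0,\lambda_0)$ in a state computed from $w$. Its state always includes its current place. On arriving at $(x,\lambda)$ in state $s$, it leaves a copy of $s$ there. Unless $s$ is a halting state, it then does two things.
\begin{enumerate}
\item It computes from $s$ a label $\mu$ such that $(x,\mu)$ has been visited, and reads the state $s'$ left there. The choice $\mu=\lambda$ is allowed.
\item It computes from $s$ and $s'$ a new state, a label $\lambda'$ and a vector $e\in\{0,e_1,\dots,e_n\}$, and moves to $(x+e,\lambda')$.
\end{enumerate}
All these computations take polynomial time. The essential restriction is that \emph{no place is visited twice}.

\begin{lemma}\label{lem:walker}
There is a walker on $Q_n$, with $n=N+O(\log N)$, that halts on every input $w$ and accepts if and only if $w\in L$.
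\end{lemma}

\begin{proof}
We first rewrite the computation of the machine for $L$ as a sequence of \emph{records} $R_0,\dots,R_T$ of polynomial length. The record $R_t$ contains $t$, and $R_{t+1}$ is computed in polynomial time from $R_t$ and at most one record $R_{\pi(t)}$. The index $\pi(t)\le t$ is computed from $R_t$, and no index is requested twice.

To do this, store the used memory in a binary tree of depth $p(|w|)$, in which each address describes a path from the root. A leaf holds a memory content, and an inner node holds pointers to its children. A node is written by including it in a record, at most one node per record, and its pointer is the index of that record. The current record always holds the machine's state and the pointer to the root. To simulate one step, follow the path to the required address as far as it exists, copying its nodes into the current record. Perform the step, and write new versions of all nodes on the path, from the leaf up to the root. The nodes just read can no longer be reached from the root, so they are never requested again.

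Each step costs polynomially many records. We can therefore compute from $|w|$ an integer $n=N+O(\log N)$ with $T<2^{n-1}$. If no record is requested at time $t<T$, put $\pi(t)=2^{n-1}+t$. Then $\pi$ is an injection from $\{0,\dots,T-1\}$ to $\{0,\dots,2^n-1\}$. For the rest of this proof we identify the latter set with $Q_n$ by binary expansion, and $+$ and $-$ denote integer arithmetic.

For $0\le j\le n$, let $\rho_j(t)$ be the number of $t'<t$ for which $\pi(t')$ and $\pi(t)$ have the same $j$ leading bits. Injectivity gives $\rho_j(t)<2^{n-j}$. Put
\[
x_j(t)=2^{n-j}\lfloor\pi(t)/2^{n-j}\rfloor+\rho_j(t).
\]
Then $x_j$ is injective, $x_j(t)$ has the same $j$ leading bits as $\pi(t)$, $x_0(t)=t$, and $x_n(t)=\pi(t)$.

A \emph{leg} from $y$ to $z$ consists of $n$ moves. After $h$ moves, the position has the $h$ lowest bits of $z$ and the remaining bits of $y$. We use the classical packing property of this route (see \cite{Lei}): if
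\begin{equation}\label{eq:packing}
0<|z-z'|\le|y-y'|,
\end{equation}
then the legs from $y$ to $z$ and from $y'$ to $z'$ are at different positions after $h$ moves, for every $0\le h\le n$. Indeed, equal positions would give $|y-y'|<2^h$ and $2^h\mid z-z'$.

Trip $t$ of the walker starts at $(t,\mathsf{home})$, in a state containing $R_t$. If $t=T$, the walker halts with the machine's answer. Otherwise it does the following for $j=0,\dots,n-1$, starting at position $y=x_j(t)$. Let $\sigma$ denote the $j$ leading bits of $\pi(t)$.
\begin{enumerate}[(i)]
\item If $\rho_j(t)>0$, it takes a leg to $y-1$, reads the state at $(y-1,\mathsf{tally}_j)$, and takes a leg back.
\item It moves to $(y,\mathsf{tally}_j)$ in a state containing two tallies: the numbers of $t'\le t$ for which $\pi(t')$ begins with $\sigma0$ and with $\sigma1$.
\item It computes $x_{j+1}(t)$ from these tallies and takes a leg there.
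\end{enumerate}
The place read in (i) was visited on the latest trip $t'<t$ for which $\pi(t')$ begins with $\sigma$. If $\rho_j(t)=0$, there is no such trip. In both cases the tallies in (ii) can be computed.

The walker is now at $\pi(t)$. If $\pi(t)\le t$, it reads $R_{\pi(t)}$ at $(\pi(t),\mathsf{home})$. It computes $R_{t+1}$, retraces the legs (iii) back to $t$, takes a leg to $t+1$, and moves to $(t+1,\mathsf{home})$ to start the next trip.

During a leg, the label specifies the role of that leg in the above procedure, including the value of $j$, and the number of moves made. During a leg (iii) or its reversal, the label also specifies the $(j+1)$st leading bit of $\pi(t)$. There are $O(n^2)$ labels, and each is used at most once per trip. It remains to check that two trips $t'<t$ never use the same label at the same position.

For $\mathsf{home}$ and $\mathsf{tally}_j$ this follows from the injectivity of $x_j$. For legs that add or subtract one, \eqref{eq:packing} holds with equality on the right. Finally, consider a leg (iii) or its reversal. If $\pi(t)$ and $\pi(t')$ differ in their $j$ leading bits, then so do the two positions, because the leg does not change these bits. Otherwise, as the labels agree, $\pi(t)$ and $\pi(t')$ share their $j+1$ leading bits. For $i\in\{j,j+1\}$, the difference $x_i(t)-x_i(t')$ then counts the times in $[t',t)$ whose image under $\pi$ shares its $i$ leading bits with $\pi(t)$. Hence
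\[
0<x_{j+1}(t)-x_{j+1}(t')\le x_j(t)-x_j(t'),
\]
which is \eqref{eq:packing}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ram}]
We describe the walker by polynomially many inference rules on $Q_n$, and let an alternating Turing machine search for a derivation.

From $w$ we can compute in polynomial time a Boolean circuit, with gates of fan-in two, for one move of the walker. Its input wires $s_i$ and $s'_i$ carry the two states. The output wires $\mathsf{read}_\mu$ indicate the label to be read, and are computed from the wires $s_i$ alone. The outputs $\mathsf{new}_i$ give the new state, the outputs $\mathsf{go}_{\lambda',e}$ indicate the move, and $\mathsf{acc}$ indicates acceptance. In a halting state, we let the walker read its current place, and set all the wires $\mathsf{go}_{\lambda',e}$ to zero.

Take a predicate $[\lambda,g,\beta]$ on $Q_n$ for each label $\lambda$, wire $g$ and bit $\beta$, and one more predicate $G$. The axioms are $[\lambda_0,s_i,\beta_i](0)$, where $\beta_i$ is the $i$th bit of the initial state. For every gate $g=f(g',g'')$ and all values of the other indices, take the following rules, each valid for all $x\in Q_n$:
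\begin{align*}
[\lambda,g',\beta'](x)\wedge[\lambda,g'',\beta''](x)&\Rightarrow[\lambda,g,f(\beta',\beta'')](x),\\
[\lambda,\mathsf{read}_\mu,1](x)\wedge[\mu,s_i,\beta](x)&\Rightarrow[\lambda,s'_i,\beta](x),\\
[\lambda,\mathsf{go}_{\lambda',e},1](x)\wedge[\lambda,\mathsf{new}_i,\beta](x)&\Rightarrow[\lambda',s_i,\beta](x+e),\\
[\lambda,\mathsf{acc},1](x)&\Rightarrow G(x),\\
G(x)&\Rightarrow G(x+e).
\end{align*}
Call $[\lambda,g,\beta](x)$ \emph{true} if the walker visits $(x,\lambda)$ and the wire $g$ has value $\beta$ during that visit. Call $G(x)$ true if the walker accepts. The axioms are true. Since no place is visited twice, the rules preserve truth. Conversely, every true statement is derivable, by induction along the walk. At each place we derive first the wires that depend only on $s$, then the wires $s'_i$, then the other wires, and then the state at the next place. If the walker accepts, the last two rules give $G$ everywhere. Hence $G(0)$ is derivable if and only if $w\in L$.

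There are polynomially many predicates, axioms and rules, so each has a description of $O(\log|w|)$ bits. Given $w$, one can check in polynomial time whether a description is that of one of our axioms or rules. By the theorem of \cite{CKS} stated above, this check can be done in alternating logarithmic space.

The alternating Turing machine maintains a claim $P(x)$, initially $G(0)$. It existentially chooses an axiom or a rule whose conclusion has predicate $P$. For an axiom, it checks the description and that $x=0$. For a rule with shift $e$, it replaces $x$ by $x+e$ and branches universally: one branch checks the description, and the others continue with the premises as their claims. It accepts exactly when $G(0)$ has a derivation.

The tape has $k=\lceil n/b\rceil=N/b+O(\log N)$ cells. One track stores $x$, with $b$ bits per cell. A bit of $x$ is flipped in place, by advancing a marker along the tape while counting. Apart from markers, the remaining data are $w$, $n$, a bounded number of descriptions and counters, and the workspace for the check. These occupy $O(|w|)$ cells when coded over a fixed alphabet, where the implied constant may depend on $b$. They fit on the tape for long $w$, because $N\ge|w|^2$. So the other tracks can use a joint alphabet whose size $\gamma$ does not depend on $b$. The initial tape is computable from $w$ in polynomial time.
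\end{proof}

We end with three observations on the scope of Theorem~\ref{thm:main}.
\begin{enumerate}
\item \emph{Approximate scores.} By Proposition~\ref{prop:lock}, our sets either percolate or leave at least a $2^{2-r}$ fraction of the cube healthy. So both hardness statements also apply to estimating $|[A]_r|/2^d$ with additive error less than $2^{1-r}$. In particular, even a rough estimate of the reward used in \cite{BW} cannot be computed much faster than by simulation. This is an asymptotic worst-case statement, and it leaves room for predictors that work well on the sets a search actually meets.

\item \emph{Certificates.} Unless NP equals EXPTIME, neither percolation nor its failure can always be certified by a proof of polynomial length that is checkable in polynomial time. This holds even for sets of size $(1+o(1))\,m(Q_d,r)$.

\item \emph{Smaller sets.} Let $r=3$ and $\eta>0$. Padding the set in \eqref{eq:reduction} to a dimension that is a large constant multiple of $N$ rules out running time $O(2^{\kappa d})$ on sets of size at most $(1+\eta)\,m(Q_d,3)$, for some $\kappa=\kappa(\eta)>0$. We do not know whether $\kappa$ can be taken close to $1$ for every $\eta$. Nor do we know, for any $r\ge3$, the complexity of the problem on sets of size exactly $m(Q_d,r)$.
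\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BB} J.~Balogh and B.~Bollob\'as. Bootstrap percolation on the hypercube. \emph{Probability Theory and Related Fields}, 134(4):624--648, 2006.

\bibitem{BBM} J.~Balogh, B.~Bollob\'as, and R.~Morris. Bootstrap percolation in high dimensions. \emph{Combinatorics, Probability and Computing}, 19(5--6):643--692, 2010.

\bibitem{BW} G.~B\'erczi and A.~Z.~Wagner. A note on small percolating sets on hypercubes via generative AI. arXiv:2411.19734, 2024.

\bibitem{CLR} J.~Chalupa, P.~L.~Leath, and G.~R.~Reich. Bootstrap percolation on a Bethe lattice. \emph{Journal of Physics C}, 12(1):L31--L35, 1979.

\bibitem{CKS} A.~K.~Chandra, D.~C.~Kozen, and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{CEWW} F.~Charton, J.~S.~Ellenberg, A.~Z.~Wagner, and G.~Williamson. PatternBoost: Constructions in mathematics with a little help from AI. arXiv:2411.00566, 2024.

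\bibitem{CR} S.~A.~Cook and R.~A.~Reckhow. Time bounded random access machines. \emph{Journal of Computer and System Sciences}, 7(4):354--375, 1973.

\bibitem{GMT} E.~Goles, P.~Montealegre-Barba, and I.~Todinca. The complexity of the bootstraping percolation and other problems. \emph{Theoretical Computer Science}, 504:73--82, 2013.

\bibitem{Har} I.~Hartarsky. Maximal bootstrap percolation time on the hypercube via generalised snake-in-the-box. arXiv:1707.09214, 2017.

\bibitem{Heath} D.~Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

\bibitem{HKO} D.~Heath, V.~Kolesnikov, and R.~Ostrovsky. Tri-state circuits: A circuit model that captures RAM. In \emph{Advances in Cryptology -- CRYPTO 2023}. Springer, 2023.

\bibitem{Lei} F.~T.~Leighton. \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\bibitem{MN} N.~Morrison and J.~A.~Noel. Extremal bounds for bootstrap percolation in the hypercube. \emph{Journal of Combinatorial Theory, Series A}, 156:61--84, 2018.

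\bibitem{Noel} J.~A.~Noel. Optimal and near-optimal constructions for bootstrap percolation in hypercubes. arXiv:2604.15534, 2026.

\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.

\bibitem{Prz} M.~Przykucki. Maximal percolation time in hypercubes under 2-bootstrap percolation. \emph{Electronic Journal of Combinatorics}, 19(2):P41, 2012.

\end{thebibliography}

\end{document}
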